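# Tuning-Free Langevin Sampling with a Single Particle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FUSE schedule of Sharrock and Nemeth sets the step size of the unadjusted Langevin algorithm (ULA) from the laws of its iterates, and is implemented with a cloud of particles. We ask whether the cloud is needed, or whether one chain can tune itself from its own path. We first show that, for any fixed number of particles, the original schedule has no guarantee that is uniform over one-dimensional Lipschitz targets of bounded size. We then give a modified schedule for which one particle suffices. For every finite convex potential, with exact or stochastic subgradients, its iterates are stable and its trajectory averages attain the error bound of optimally tuned ULA, up to logarithmic factors and lower-order terms. It is given no global Lipschitz constant, smoothness constant or upper bound on the distance to the target. The proof builds Lyapunov functions from Brenier potentials. It also yields a time-uniform error bound that holds for *any* path-dependent step sizes, includes the discretization bias, and can be computed from the run.

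## 1. Introduction

Sampling from a density $\pi\propto e^{-U}$ on $\mathbb R^d$ amounts to minimizing $\mathrm{KL}(\cdot\|\pi)$ over probability measures. From this point of view, ULA alternates a gradient step and a heat step:

$$x_{t+\frac12}=x_t-\eta_t\nabla U(x_t),\qquad x_{t+1}=x_{t+\frac12}+\sqrt{2\eta_t}\,z_t,\qquad z_t\sim\mathcal N(0,I_d).$$

Write $\mu_t$ for the law of $x_t$, and $\bar\mu_T$ for the average of $\mu_1,\dots,\mu_T$. If $U$ is convex and $\eta_t=\eta$, then (Durmus et al., 2019; Sharrock and Nemeth, 2025)

$$\mathrm{KL}(\bar\mu_T\|\pi)\le\frac{D^2}{2\eta T}+\frac{\eta}{2T}\sum_{t=1}^T\mathbb E\|\nabla U(x_t)\|^2, \tag{1}$$

where $D=W_2(\mu_{1/2},\pi)$ is the initial distance to the target. Balancing the two terms gives the benchmark

$$\frac DT\Big(\sum_{t=1}^T\mathbb E\|\nabla U(x_t)\|^2\Big)^{1/2}. \tag{2}$$

The balancing step size depends on $D$, which is unknown. FUSE (Sharrock and Nemeth, 2025) replaces $D$ by the Wasserstein distance travelled so far. Since the laws are also unknown, it is implemented with $n$ particles:

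$$\hat\eta_t=\frac{\max\big[r_\varepsilon,\ \max_{1\le s\le t}\big(\frac1n\sum_i\|x^i_{1/2}-x^i_{s-1/2}\|^2\big)^{1/2}\big]}{\big(\sum_{s=1}^t\frac1n\sum_i\|\nabla U(x_s^i)\|^2\big)^{1/2}}\quad(t\ge1),\qquad \hat\eta_0=r_\varepsilon. \tag{3}$$

The guarantees in that paper concern the mean-field schedule, on the event that the iterates remain bounded. Its authors suggest treating (3) through convergence rates for empirical measures.

We ask about the opposite extreme: **can FUSE work with one particle?** For $n=1$, the step size does not approximate a deterministic sequence. It is correlated with the position of the chain, so the law no longer evolves by a pushforward and a convolution, and the proof of (1) does not apply.

### 1.1 Contributions

- **An obstruction.** Schedule (3) limits the length of the gradient step, but not that of the heat step. For any fixed $n$, it can be arbitrarily slow on $1$-Lipschitz potentials with $d=1$ and $D\le3$ (Proposition 1).

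- **An observable bound for arbitrary step sizes.** Let $\hat\pi_t$ be the weighted empirical measure of one chain, and $\bar r_t$ the distance it has travelled. For a test function $h$ with values in $[0,1]$, we prove that with high probability, at all times,
$$|\hat\pi_t(h)-\pi(h)|^2\lesssim\frac{\theta_t\,\bar r_t^{\,2}+\text{accumulated local error}}{\text{sum of the weights}},$$
where $\theta_t$ is an iterated logarithm (Theorem 5). This has the form of (1), with every unknown replaced by an observed quantity. One version applies to each particle of the unmodified algorithm (3), for every $n\ge1$.

- **One particle suffices.** We add two caps to the schedule, randomize the duration of the heat step, and omit a gradient step when the gradient is unexpectedly large. The resulting chain is stable for every finite convex potential (Proposition 7). Its squared error matches (2), evaluated at the observed gradients, up to logarithmic factors and lower-order terms (Theorem 8).

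### 1.2 Related Work

**Parameter-free optimization.** FUSE descends from the distance-over-gradients rule of Ivgi et al. (2023). We borrow their pointwise bound on stochastic gradients and their device of counting how often $\bar r_t$ doubles. Our rule for omitting steps is a variant of the clipping of Cutkosky (2019). In optimization, the distance travelled does not bound the distance to the minimizer from above, and the observable bounds of Aolaritei and Jordan (2025) require a known radius. Corollary 6 shows that sampling is different.

**Langevin algorithms with varying step sizes.** Weighted empirical measures go back to Lamberton and Pagès (2002). Durmus et al. (2019) allow deterministic schedules and stochastic subgradients, and we follow their pairing of each heat step with the next gradient step. Sahin et al. (2026) prove Fisher information bounds for a state-dependent step size built from known smoothness constants. With known problem parameters, other samplers have a much better dependence on the accuracy than (2) (Chen et al., 2026). Our benchmark is (2), as it is for FUSE.

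**Error bounds from one trajectory.** Hsu et al. (2019) give fully empirical intervals for reversible chains on finite state spaces. Guillin et al. (2009) obtain deviation bounds for Markov processes from transport inequalities with given constants. Our chains need not be Markov or preserve $\pi$. The use of the Monge–Ampère equation to prove functional inequalities is classical (McCann, 1997; Cordero-Erausquin, 2002); here it produces a pointwise drift condition. We also use betting supermartingales (Waudby-Smith and Ramdas, 2024), geometric union bounds (Howard et al., 2021), and the principle that Poisson arrivals see time averages (Wolff, 1982).

### 1.3 Paper Organization

Section 2 collects the results that we cite, and Section 3 defines two discretizations. Section 4 contains the main results, and Section 5 concludes. The longer proofs are in Appendix A.

## 2. Preliminaries

### 2.1 General Notation

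We translate the starting point to $x_0=0$ and set $D=W_2(\delta_0,\pi)=(\int\|x\|^2d\pi)^{1/2}$. We write $\pi(h)=\int h\,d\pi$. The closed ball of radius $R$ about $0$ is $B_R$, and $\pi_R$ is $\pi$ conditioned on $B_R$. The symbol $\nabla U$ denotes the subgradient of least norm. The letter $C$ denotes universal constants.

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$.

### 2.2 Optimal Transport

Let $\mu,\nu$ have densities and finite second moments. There is a convex function $\phi$ with $(\nabla\phi)_\#\mu=\nu$. Its gradient is unique $\mu$-a.e., and $W_2^2(\mu,\nu)=\int\|x-\nabla\phi\|^2d\mu$. Moreover, $\mu(x)=\nu(\nabla\phi(x))\det\nabla^2\phi(x)$ for $\mu$-a.e. $x$, where $\nabla^2\phi$ is the Alexandrov Hessian (Villani, 2003, Theorems 2.12 and 4.8). Since $\log\det A\le\operatorname{tr}A-d$ for $A\succeq0$,

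$$d-\operatorname{tr}\nabla^2\phi(x)\le\min\{d,\ \log\nu(\nabla\phi(x))-\log\mu(x)\}\qquad\mu\text{-a.e.} \tag{4}$$

The distributional Laplacian of a finite convex function $\phi$ is at least $\operatorname{tr}\nabla^2\phi$.

### 2.3 Log-Concave Measures

Let $\pi$ be log-concave. The dilation inequality (Lovász and Simonovits, 1993; Guédon, 1999) states that

$$\pi(B_{sR}^c)\le\pi(B_R^c)^{(s+1)/2}\qquad(R>0,\ s\ge1). \tag{5}$$

We also have, for every probability measure $\mu$,

$$W_2^2(\mu,\pi_R)\le eR^2\,\mathrm{KL}(\mu\|\pi_R). \tag{6}$$

Indeed, $e^{-\|x\|^2/R^2}\pi_R$ is $2/R^2$-strongly log-concave, and the exponent has oscillation $1$ on $B_R$. The Bakry–Émery criterion, the Holley–Stroock perturbation lemma and the Otto–Villani theorem then give (6); see Bakry et al. (2014).

## 3. Langevin Algorithms with Path-Dependent Step Sizes

From now on, step $t$ leads from $x_{t-1}$ to $x_t$, except when we discuss (3). Let $\mathcal F_t$ contain everything known after step $t$, including any other particles. The step size $\eta_t\in(0,\infty)$ may be **any** $\mathcal F_{t-1}$-measurable variable. The noise used in step $t$ is independent of $\mathcal F_{t-1}$. Each step produces a finite set $\mathcal Y_t$ of samples, and each sample $y$ carries a *local error* $\beta_t(y)\ge0$.

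**Scheme I (exponential heat steps).** Draw $E_t\sim\mathrm{Exp}(1)$ and $z_t\sim\mathcal N(0,I_d)$ independently, and set

$$y_t=x_{t-1}+\sqrt{2\eta_tE_t}\,z_t,\qquad x_t=y_t-\eta_tg_t\,\mathbf 1\{\eta_t\ell_t^2\le1\}. \tag{7}$$

Here $g_t$ is a stochastic subgradient at $y_t$, and $\ell_t$ bounds its norm (Assumption 2). For exact gradients, $g_t=\nabla U(y_t)$ and $\ell_t=\|g_t\|$. We call the step *skipped* if $\eta_t\ell_t^2>1$. Set $\mathcal Y_t=\{y_t\}$, with $\beta_t=2d$ on skipped steps and $\beta_t=\eta_t\ell_t^2$ otherwise.

**Scheme II (ordinary ULA, observed at Poisson times).** With $W$ a standard Brownian motion, set

$$X_s=x_{t-1}-s\nabla U(x_{t-1})+\sqrt2\,W_s,\qquad x_t=X_{\eta_t}.$$

Let $\mathcal Y_t$ consist of the values of $X$ at the points of an independent Poisson process of rate $1/\eta_t$ on $[0,\eta_t]$. Set

$$\beta_t(y)=\langle\nabla U(y)-\nabla U(x_{t-1}),\,y-x_{t-1}\rangle .$$

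The samples can be drawn afterwards from a Brownian bridge, at an average cost of one extra gradient per step. The iterates are those of ULA, so each particle of (3) is an instance of Scheme II.

**Observable quantities.** For either scheme, define

$$S_t=\sum_{s\le t}\eta_s|\mathcal Y_s|,\qquad V_t=\sum_{s\le t}\sum_{y\in\mathcal Y_s}\eta_s\beta_s(y),\qquad\hat\pi_t=\frac1{S_t}\sum_{s\le t}\sum_{y\in\mathcal Y_s}\eta_s\delta_y .$$

Fix $r_\varepsilon>0$. Let $\bar r_t$ be the maximum of $r_\varepsilon$ and of the following quantities over steps $s\le t$: the norms of the iterates and samples, the lengths of the gradient steps, and $\sqrt{d\eta_s}$. For a confidence parameter $\delta\in(0,1)$, set

$$\boxed{\ \mathcal R_t=\frac{210\,\theta_t\,\bar r_t^{\,2}+3V_t}{S_t},\qquad\theta_t=\log\frac4\delta+3\log\log_2\Big(2+\frac{S_t}{r_\varepsilon^2}\Big).\ } \tag{8}$$

We only consider times with $S_t>0$.

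## 4. Main Results

### 4.1 Assumptions

**Assumption 1.** The potential $U:\mathbb R^d\to\mathbb R$ is convex, and $e^{-U}$ is integrable.

**Assumption 2** (Scheme I only). We have $g_t=g(y_t,b_t)$ and $\ell_t=\ell(y_t)$, where $g$ and $\ell$ are measurable and the $b_t$ are i.i.d., with $b_t$ independent of $(\mathcal F_{t-1},y_t)$. For every $x$, $\mathbb E\,g(x,b_1)\in\partial U(x)$ and $\|g(x,b_1)\|\le\ell(x)<\infty$ almost surely.

The function $\ell$ need not be bounded. With exact gradients, Assumption 2 holds automatically. Both assumptions are in force throughout.

### 4.2 The Original Schedule

For $b\in[0,1]$, let $U_b(x)=b|x|+(1-b)(|x|-1)_+$ on $\mathbb R$, and let $\pi^b\propto e^{-U_b}$. Each $U_b$ is convex and $1$-Lipschitz. Since $(|x|-1)_+\le U_b\le|x|$, we have $D\le3$ and $\pi^b(|x|>M)\le e^{1-M}$ for $M\ge1$. By (1), ULA with $\eta=3/\sqrt T$ has KL error at most $3/\sqrt T$ for all $b$.

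**Proposition 1.** *Run ULA with schedule (3) on $U_b$, with $n$ particles started at $0$. For every $t\ge4$,*

$$\liminf_{b\downarrow0}\ \mathrm{TV}\big(\mathrm{Law}(x_t^1),\pi^b\big)\ge1-2ne^{-1/(4r_\varepsilon)} .$$

*Proof.* Use the same Gaussian variables for all $b$. Let $N_t$ be the numerator in (3), and let $|\cdot|_n$ be the root mean square over particles. The gradient step at time $t\ge1$ has $|\cdot|_n$-length at most $N_t$.

We have $x_1^i=\sqrt{2r_\varepsilon}z_0^i$, so the event $\Omega=\{\max_i|x_1^i|<1\}$ has probability at least $1-2ne^{-1/(4r_\varepsilon)}$. On $\Omega$, almost surely, $\hat\eta_1=r_\varepsilon/b$ and $|x_{3/2}|_n\le N_2\le1+r_\varepsilon$. Hence

$$N_3\ge|x_{5/2}|_n\ge\sqrt{2r_\varepsilon/b}\,|z_1|_n-2(1+r_\varepsilon)\longrightarrow\infty\quad\text{as }b\downarrow0 .$$

Thus $\hat\eta_{t-1}\ge N_3/\sqrt t\to\infty$ on $\Omega$. Given the past, $x_t^1$ is Gaussian with variance $2\hat\eta_{t-1}$. Therefore $\limsup_{b\downarrow0}\mathbb P(|x_t^1|\le M)\le\mathbb P(\Omega^c)$ for each $M$. Let $M\to\infty$. ∎

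**Remark.** The same effect occurs in the mean-field limit, with or without the logarithmic taming of Sharrock and Nemeth (2025). Take $b=0$, $\mu_0=\delta_0$ and $\eta_0=r_\varepsilon$. Then $\int|\nabla U|^2d\mu_1\le2e^{-1/(4r_\varepsilon)}$, so $\eta_1\to\infty$ as $r_\varepsilon\to0$, and $W_2(\mu_{1/2},\mu_{5/2})\to\infty$ as above. The stability bound stated there for the tamed forward-flow schedule therefore fails for this initialization. Its proof uses a one-step inequality in which the heat step (of size $\eta_{t-1}$) and the next gradient step (of size $\eta_t$) must have equal sizes. We use none of the adaptive results of that paper.

### 4.3 Arbitrary Step Sizes

We need a replacement for the proof of (1) that holds conditionally on the past. The key is the following Lyapunov function. Its Lipschitz and semiconcavity bounds depend only on the radius $R$, although the centring $\pi(v)=0$ involves the whole target.

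**Lemma 2.** *Let $R>0$ and $\alpha=1/(50R^2)$. Let $v:\mathbb R^d\to[-\frac12,\frac12]$ be measurable with $\pi(v)=0$, and set $\psi=\frac12\log(1+v)$. There are a function $f$ and a bounded measurable function $a\le d+1$, both on $\mathbb R^d$, such that:*

1. *$f$ is $4R$-Lipschitz, $f(0)=0$, $f\ge-3R^2$ on $B_R$, and $f-\frac12\|\cdot\|^2$ is concave;*
2. *$\Delta f+\alpha\|\nabla f\|^2\le a$ in the sense of distributions;*
3. *$a(x)\le U(x)-U(x-\nabla f(x))-\psi(x)$ for a.e. $x\in B_R$.*

*Proof.* See Appendix A.1. ∎

The next lemma explains the random times in both schemes. They make the Laplacian appear exactly at the sampled points.

**Lemma 3.** *Let $u$ be $c$-Lipschitz and let $F=e^u$. Suppose that $\Delta u+\|\nabla u\|^2\le\kappa$ in the sense of distributions, with $\kappa$ bounded and measurable. Fix $x,g\in\mathbb R^d$ and $\eta>0$.*

*(a) If $c^2\eta<1$ and $y=x+\sqrt{2\eta E}\,z$ as in (7), then $\mathbb E[F(y)(1-\eta\kappa(y))]\le F(x)$.*

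*(b) Let $X_s=x-sg+\sqrt2W_s$, and let $(s_i)$ be an independent Poisson process of rate $1/\eta$ on $[0,\eta]$. If $A:=1-\eta(\kappa-\langle g,\nabla u\rangle)\ge0$, then $\mathbb E[F(X_\eta)\prod_iA(X_{s_i})]\le F(x)$.*

*Proof.* See Appendix A.2. ∎

**Proposition 4.** *Run either scheme with any step sizes. Fix $R\ge r_\varepsilon$, $\delta'\in(0,1)$, and $v$ as in Lemma 2. With probability at least $1-\delta'$, for all $t$ with $\bar r_t\le R$,*

$$S_t\,\hat\pi_t(v-v^2)\le100R^2\log(1/\delta')+6R^2+3V_t .$$

*Proof.* See Appendix A.3. ∎

Let $R_k=2^{k/2}r_\varepsilon$, and let $k(t)$ be the least $k\ge0$ with $R_k\ge\bar r_t$. Thus $R_{k(t)}^2\le2\bar r_t^{\,2}$. Write $\hat\sigma_t^2(h)$ for the variance of $h$ under $\hat\pi_t$.

**Theorem 5.** *Run either scheme with any step sizes, and fix a measurable $h:\mathbb R^d\to[0,1]$. With probability at least $1-\delta$, for all $t$,*

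$$|\hat\pi_t(h)-\pi(h)|\le5\,\hat\sigma_t(h)\sqrt{\mathcal R_t}+4\mathcal R_t . \tag{9}$$

*More generally, for a fixed sequence $(h_k)_{k\ge0}$ of such functions, the same holds with $h=h_{k(t)}$.*

*Proof.* For each $k\ge0$, $j\ge1$ and choice of sign, apply Proposition 4 with

$$R=R_k,\qquad v=\pm2^{-j}(h_k-\pi(h_k)),\qquad\delta'=\frac{\delta}{4(k+j)^3}.$$

There are $m$ pairs with $k+j=m$, so the failure probabilities sum to $\frac\delta2\sum_m m^{-2}<\delta$. Suppose that none of these applications fails.

Fix $t$, and write $k=k(t)$, $\sigma=\hat\sigma_t(h_k)\le\frac12$ and $Q=|\hat\pi_t(h_k)-\pi(h_k)|\le1$. We may assume that $\mathcal R_t<\frac14$. Set $\lambda_*=\min\{\frac12,\sqrt{\mathcal R_t}/\sigma\}$, and choose $j\ge1$ with $\lambda=2^{-j}\in[\lambda_*,2\lambda_*)$.

Then $\lambda\ge\mathcal R_t\ge R_k^2/S_t$. This gives $2^{k+j}\le S_t/r_\varepsilon^2$, and hence $\log(1/\delta')\le\theta_t$. Since $\theta_t\ge\log4$, we have $(100\theta_t+6)R_k^2\le210\theta_t\bar r_t^{\,2}$. Choosing the appropriate sign,

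$$\lambda Q-\lambda^2(\sigma^2+Q^2)\le\mathcal R_t .$$

As $\lambda Q\le\frac12$, it follows that $Q\le2\lambda\sigma^2+2\mathcal R_t/\lambda$. If $\lambda_*=\frac12$, then $\sigma\le2\sqrt{\mathcal R_t}$ and this bound is at most $2\sigma\sqrt{\mathcal R_t}+4\mathcal R_t$. Otherwise it is at most $5\sigma\sqrt{\mathcal R_t}$. ∎

The numerator of FUSE is meant to stand in for $D$. The first part of the next result shows that the run itself reveals when this numerator is large enough.

**Corollary 6.** *Run either scheme with any step sizes.*

*(a) With probability at least $1-\delta$, we have $D\le3\bar r_t$ whenever $\mathcal R_t\le\frac1{16}$.*

*(b) Fix a $1$-Lipschitz function $h$. With probability at least $1-2\delta$, whenever $\mathcal R_t\le\frac1{16}$,*

$$|\hat\pi_t(h)-\pi(h)|\le5\hat\sigma_t(h)\sqrt{\mathcal R_t}+20\,\bar r_t\mathcal R_t .$$

*Proof.* Apply Theorem 5 with $h_k$ the indicator of $B_{R_k}^c$, and write $R=R_{k(t)}$. All samples lie in $B_R$, so $q:=\pi(B_R^c)\le4\mathcal R_t\le\frac14$. By (5),

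$$D^2\le R^2\Big(1+\int_1^\infty s2^{-s}ds\Big)\le3R^2\le6\bar r_t^{\,2}.$$

For (b), assume that $h(0)=0$, and apply Theorem 5 also to the rescaled truncations of $h$ to $[-R_k,R_k]$. This gives the bound $5\hat\sigma_t(h)\sqrt{\mathcal R_t}+8R\mathcal R_t$ for the truncated function. Truncation does not affect the samples. By (5), it changes $\pi(h)$ by at most $2Rq/\log(1/q)\le6R\mathcal R_t$. Finally, $14R\le20\bar r_t$. ∎

**Example (ULA × FUSE, smooth setting).** Theorem 5 applies, through Scheme II, to each particle of (3). If $\nabla U$ is $L$-Lipschitz, then

$$\mathbb E[V_t-V_{t-1}\mid\mathcal F_{t-1}]\le L\eta_t^2\big(d+\tfrac13\eta_t\|\nabla U(x_{t-1})\|^2\big).$$

Thus $V_t/S_t$ is an observed counterpart of the usual bias term $L\eta d$. Computing it does not require $L$.

### 4.4 Single-Particle FUSE

Let $\Gamma_t=\sum_{s\le t}\ell_s^2$ and $\bar\ell_t=\max_{s\le t}\ell_s$, with $\Gamma_0=\bar\ell_0=0$ and $1/0=\infty$. Let $\Lambda_t=\log(3t/\delta)$. *Single-particle FUSE* is Scheme I with

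$$\boxed{\ \eta_t=\min\Big\{\frac{\bar r_{t-1}}{\sqrt{\Gamma_{t-1}}},\ \ \frac1{2\bar\ell_{t-1}^{\,2}},\ \ \frac{\bar r_{t-1}^{\,2}}{d\,(70\Lambda_t)^2}\Big\}.\ } \tag{10}$$

The first entry is the one-particle form of (3). The second keeps the local error of order one. The third limits the heat step, which is the source of the failure in Proposition 1. After a skipped step $t$, every later step size is at most $1/(2\ell_t^2)<\eta_t/2$. Hence

$$\sum_{s\le t,\ s\text{ skipped}}\eta_s\le2\max_{s\le t}\eta_s . \tag{11}$$

**Proposition 7** (Iterate stability). *Let $r_\varepsilon\le D$. With probability at least $1-\delta$, single-particle FUSE satisfies $\bar r_t\le490\,D\Lambda_t$ for all $t\ge1$.*

*Proof.* See Appendix A.4. ∎

**Theorem 8.** *Let $r_\varepsilon\le D$, and run single-particle FUSE. Define*

$$\bar\Lambda_T=\log\frac{3TD}{\delta r_\varepsilon},\qquad\omega_T=\frac DT\Big(\sum_{t=1}^T\ell_t^2\Big)^{1/2}+\frac{D^2\bar\ell_T^{\,2}+d\bar\Lambda_T^2}{T}.$$

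*With probability at least $1-2\delta$, we have $\min\{1,\mathcal R_T\}\le C\bar\Lambda_T^3\omega_T$ for all $T\ge1$. Consequently, for each measurable $h:\mathbb R^d\to[0,1]$, with probability at least $1-3\delta$,*

$$|\hat\pi_T(h)-\pi(h)|^2\le C\bar\Lambda_T^3\,\omega_T\qquad\text{for all }T\ge1 .$$

*Proof.* See Appendix A.5. ∎

With exact gradients, the first term of $\omega_T$ is the benchmark (2) evaluated along the path. Through Pinsker's inequality, (2) controls the squared *bias* of tuned ULA. Theorem 8 controls the squared *realized error* of one untuned chain.

**Corollary 9.** *Suppose in addition that $\ell\le G$, where $G$ is unknown to the algorithm. If $Y$ is drawn from $\hat\pi_T$, then*

$$\mathrm{TV}(\mathrm{Law}(Y),\pi)\le3\delta+C\Big(\bar\Lambda_T^3\,\frac{GD}{\sqrt T}\Big)^{1/2}.$$

*Proof.* Integration by parts gives $d=\int\langle x,\nabla U\rangle d\pi\le GD$. We may assume that $\bar\Lambda_T^3GD\le\sqrt T$, and then $\omega_T\le3GD/\sqrt T$. Apply Theorem 8 to the indicator of an arbitrary set and take expectations. ∎

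## 5. Conclusions

### 5.1 Summary

A distance-over-gradients step size for Langevin sampling needs control of the heat step, but it does not need a particle cloud. With (7) and (10), one chain attains the tuned benchmark up to logarithms on every finite convex potential, and (9) supplies its error bars.

### 5.2 Future Work

Our guarantees concern expectations and total variation, and we do not prove a KL bound. The constants in (8) and (10) are conservative, and we have not tested the algorithm numerically. We also do not claim that the benchmark (2) is minimax optimal. It remains open whether Theorem 8 holds with heat steps of deterministic duration, and whether its logarithmic factors can be removed.

## Appendix A. Additional Proofs

Every sample has a conditional density given the past. Statements that hold Lebesgue-a.e. therefore hold almost surely at the samples.

### A.1 Proof of Lemma 2

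**A fixed point.** Let $\nu=\pi_{3R}$. Let $\mathcal C$ be the set of convex $3R$-Lipschitz functions on $B_R$ that vanish at $0$. It is convex and compact in the uniform norm. For $\phi\in\mathcal C$, define the probability measure

$$\mu_\phi=Z_\phi^{-1}\exp\big(\psi(x)+\alpha\|x-\nabla\phi(x)\|^2\big)\mathbf 1_{B_R}\,\nu .$$

Its density is positive a.e. on $B_R$, and $\nu$ is supported on $B_{3R}$. So there is a unique $\Phi(\phi)\in\mathcal C$ whose gradient pushes $\mu_\phi$ to $\nu$.

The map $\Phi$ is continuous. Indeed, if $\phi_m\to\phi$ uniformly, convexity gives $\nabla\phi_m\to\nabla\phi$ a.e., so $\mu_{\phi_m}\to\mu_\phi$ in total variation. Along any uniformly convergent subsequence of $\Phi(\phi_m)$, the gradients also converge a.e. The gradient of the limit therefore pushes $\mu_\phi$ to $\nu$, and the limit is $\Phi(\phi)$ by uniqueness.

Schauder's theorem gives a fixed point $\phi$. Write $\mu=\mu_\phi$ and $Z=Z_\phi$.

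**The normalizing constant is at most one.** At the fixed point,

$$\mathrm{KL}(\mu\|\nu)=\mu(\psi)+\alpha W_2^2(\mu,\nu)-\log Z .$$

By (6), $\alpha W_2^2(\mu,\nu)\le\frac{9e}{50}\mathrm{KL}(\mu\|\nu)\le\frac12\mathrm{KL}(\mu\|\nu)$. Jensen's inequality then gives

$$2\log Z\le\mu(2\psi)-\mathrm{KL}(\mu\|\nu)\le\log\frac{\pi((1+v)\mathbf 1_{B_R})}{\pi(B_{3R})}.$$

Let $q=\pi(B_R^c)$. By (5), the denominator is at least $1-q^2$. If $q\le\frac12$, then $\pi(1+v)=1$ and $1+v\ge\frac12$ show that the numerator is at most $1-q/2\le1-q^2$. If $q\ge\frac12$, it is at most $\frac32(1-q)\le1-q^2$. Thus $Z\le1$.

**The function $f$.** Extend $\phi$ to $\mathbb R^d$ by $x\mapsto\inf_{y\in B_R}\{\phi(y)+3R\|x-y\|\}$, which is convex and $3R$-Lipschitz. Set

$$f=H-\phi,\qquad H(x)=\tfrac12\|x\|^2-\tfrac12\operatorname{dist}(x,B_R)^2 .$$

The gradient of $H$ is the projection onto $B_R$, and property 1 follows.

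Set $a=d-\operatorname{tr}\nabla^2\phi+\alpha\|\nabla f\|^2$ provisionally. Then property 2 holds, and $a\le d+1$ because $16\alpha R^2\le1$. On $B_R$ we have $\nabla\phi=x-\nabla f$, so (4) and the formula for $\mu$ give

$$a(x)\le U(x)-U(x-\nabla f(x))-\psi(x)+\log Z\qquad\text{for a.e. }x\in B_R .$$

Since $\log Z\le0$, we may increase $a$ to $\min\{d+1,\ U(x)-U(x-\nabla f(x))-\psi(x)\}$ on $B_R$, and to $d+1$ elsewhere. This function is bounded and satisfies properties 2 and 3. ∎

### A.2 Proof of Lemma 3

Since $\nabla u$ is bounded, the distributional inequality extends to nonnegative, compactly supported Lipschitz test functions. Testing against $\varphi F$, for smooth compactly supported $\varphi\ge0$, gives $\Delta F\le\kappa F$. Let a subscript $\epsilon$ denote convolution with a standard mollifier, so that $\Delta F_\epsilon\le(\kappa F)_\epsilon$.

(a) Let $m(s)=\mathbb EF_\epsilon(x+\sqrt{2s}\,z)$, so that $m'(s)=\mathbb E\Delta F_\epsilon(x+\sqrt{2s}\,z)$. The function $F_\epsilon$ and its derivatives are $O(e^{c\|\cdot\|})$. Hence $m$ and $m'$ are $O(e^{c's})$ for any $c'\in(c^2,1/\eta)$. Integration by parts gives

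$$F_\epsilon(x)=\int_0^\infty\frac{e^{-s/\eta}}\eta\big(m(s)-\eta m'(s)\big)ds\ge\mathbb E\big[F_\epsilon(y)-\eta(\kappa F)_\epsilon(y)\big].$$

The variable $y$ has a density and $\mathbb Ee^{c\|y\|}<\infty$. Let $\epsilon\to0$ by dominated convergence.

(b) Set $\tilde\kappa=\kappa-\langle g,\nabla u\rangle$, so that $\Delta F-\langle g,\nabla F\rangle\le\tilde\kappa F$. The functions $k^\epsilon=(\tilde\kappa F)_\epsilon/F_\epsilon$ are uniformly bounded and converge to $\tilde\kappa$ a.e. By Itô's formula, $F_\epsilon(X_s)\exp(-\int_0^sk^\epsilon(X_r)dr)$ is a nonnegative local supermartingale. Each $X_s$ with $s>0$ has a density, so Fatou's lemma gives

$$\mathbb E\Big[F(X_\eta)\exp\Big(-\int_0^\eta\tilde\kappa(X_s)ds\Big)\Big]\le F(x).$$

By the product formula for a Poisson process, the exponential equals $\mathbb E[\prod_iA(X_{s_i})\mid X]$. ∎

### A.3 Proof of Proposition 4

Take $f,a,\psi,\alpha$ from Lemma 2. Set $F=e^{\alpha f}$ and $\chi=\frac12(v-v^2)$. We claim that

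$$M_t=\mathbf 1\{\bar r_t\le R\}\,F(x_t)\exp\Big(\alpha\sum_{s\le t}\sum_{y\in\mathcal Y_s}\eta_s\big(\chi(y)-1.2\,\beta_s(y)\big)\Big)$$

is a supermartingale. Since $M_0=1$ and $f\ge-3R^2$ on $B_R$, the proposition then follows from Ville's inequality.

Condition on $\mathcal F_{t-1}$, and write $x=x_{t-1}$, $\eta=\eta_t$, $\beta=\beta_t$ and $p=\alpha\eta$. We may assume that $\bar r_{t-1}\le R$ and $d\eta\le R^2$, since otherwise $M_t=0$. Thus $pd\le\frac1{50}$. For $|v|\le\frac12$, we have $\log(1+v)\ge v-0.8v^2$ and $|\chi|\le\frac34|v|$. Hence

$$\chi+2p\chi^2\le\psi . \tag{12}$$

We will apply Lemma 3 with $u=\alpha f$ and $\kappa=\alpha a$; here $c\sqrt\eta\le4\alpha R^2<1$. We also use $e^\xi\le1+\xi+\xi^2$ for $|\xi|\le1$.

**Scheme I.** Let $A=1-pa$, so that $A\ge1-2pd\ge0.96$ everywhere. By Lemma 3(a), $\mathbb E[F(y_t)A(y_t)]\le F(x)$. Since $M_t=0$ when $y_t\notin B_R$, it suffices to show that, for $y=y_t\in B_R$,

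$$\mathbb E[e^\xi\mid y]\le A(y)e^{1.2p\beta},\qquad\text{where }\xi=\alpha\big(f(x_t)-f(y)\big)+p\chi(y). \tag{13}$$

On a skipped step, $\xi=p\chi\le p/8$ and $\beta=2d$. Then $e^{\xi-1.2p\beta}\le e^{-2.2pd}\le1-2pd\le A$, which proves (13).

Otherwise $\|x_t-y\|\le\eta\ell_t\le\sqrt\eta\le R$, so $|\xi|\le1$. Let $\bar g=\mathbb E[g_t\mid y]\in\partial U(y)$. The semiconcavity and the Lipschitz bound of $f$ give, respectively,

$$\mathbb E[\xi\mid y]\le p\chi-p\langle\bar g,\nabla f\rangle+\tfrac12p\beta,\qquad\mathbb E[\xi^2\mid y]\le32\alpha^2R^2\eta^2\ell_t^2+2p^2\chi^2=0.64\,p\beta+2p^2\chi^2 .$$

Property 3 and convexity give $a\le\langle\bar g,\nabla f\rangle-\psi$ at $y$. Using (12),

$$\mathbb E[e^\xi\mid y]\le1+p\big(\psi-\langle\bar g,\nabla f\rangle\big)+1.14\,p\beta\le A+1.14\,p\beta\le Ae^{1.2p\beta}.$$

**Scheme II.** Let $g=\nabla U(x)$. We may also assume that $\eta\|g\|\le R$. Then $A:=1-p(a-\langle g,\nabla f\rangle)\ge0.88$. Convexity, applied first at $x$ and then at $y$, gives

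$$U(y)-U(y-\nabla f(y))\le U(y)-U(x)-\langle g,y-x\rangle+\langle g,\nabla f(y)\rangle\le\beta(y)+\langle g,\nabla f(y)\rangle .$$

By (12) and property 3, almost everywhere on $B_R$,

$$e^{p\chi}\le1+p\psi\le A+p\beta\le Ae^{1.2p\beta}.$$

Hence $M_t\le M_{t-1}F(x)^{-1}F(x_t)\prod_{y\in\mathcal Y_t}A(y)$. Lemma 3(b) completes the proof. ∎

### A.4 Proof of Proposition 7

**A confining function.** Markov's inequality gives $\pi(B_{2D})\ge\frac34$. By (5), $\pi(B_{2Ds}^c)\le2^{-s-1}$ for $s\ge1$. Therefore

$$Z:=\int e^{\|x\|/(8D)}d\pi\le e^{1/4}+\frac14\int_1^\infty e^{s/4}2^{-s-1}ds\le\frac32 .$$

The same tail bound shows that $Z^{-1}e^{\|x\|/(8D)}\pi$ has a finite second moment. Let $\phi$ be the Brenier potential from this measure to $\pi_{2D}$, with $\phi(0)=0$. It is $2D$-Lipschitz on $\mathbb R^d$. Set $f=\frac12\|\cdot\|^2-\phi$. By (4), in the sense of distributions,

$$\Delta f\le a:=\min\Big\{d,\ U(x)-U(x-\nabla f(x))+\log2-\frac{\|x\|}{8D}\Big\}. \tag{14}$$

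Let $\rho=(2f+8D^2)^{1/2}$. From $|\phi(x)|\le2D\|x\|$ we obtain

$$(\|x\|-2D)^2+4D^2\le\rho(x)^2\le(\|x\|+3D)^2 .$$

In particular, $\rho\ge2D$ and $\|\nabla\rho\|\le(\|x\|+2D)/\rho\le\sqrt5$. Testing (14) against $\varphi/\rho$ gives $\Delta\rho\le a/\rho$.

Set $\gamma=1/(160D)$, $F=e^{\gamma\rho}$ and $\kappa=\gamma a/\rho+5\gamma^2$. Then $\kappa\le d/(300D^2)$. It is also bounded below, because $U$ is bounded below and $x-\nabla f(x)\in B_{2D}$. So Lemma 3 applies with $u=\gamma\rho$.

**One step.** Let $\tau$ be the first $t\ge1$ with $\bar r_t>490D\Lambda_t$. For $t\le\tau$, the third entry of (10) gives $d\eta_t\le49D^2$. Fix such a step, and condition on $\mathcal F_{t-1}$ and on $y=y_t$. Write $\eta=\eta_t$ and $\bar g=\mathbb E[g_t\mid y]$.

Suppose that the step is not skipped, and let $\xi=\gamma(\rho(x_t)-\rho(y))$. Since $\|x_t-y\|^2\le\eta$, we have $\xi^2\le5\gamma^2\eta<1$. Concavity of the square root gives $\xi\le\gamma(f(x_t)-f(y))/\rho(y)$. By semiconcavity of $f$,

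$$\mathbb E[\xi\mid y]\le\gamma\eta\,\frac{\frac12-\langle\bar g,\nabla f(y)\rangle}{\rho(y)}.$$

By (14), convexity and $\|y\|\ge\rho-3D$, we have $a-\langle\bar g,\nabla f\rangle\le\log2+\frac38-\rho/(8D)$ at $y$. Since $\log2+\frac38+\frac12<2$ and $10\gamma=1/(16D)$,

$$\mathbb E[F(x_t)\mid y]\le F(y)\big(1-\eta\kappa(y)\big)+\eta\gamma F(y)\Big(\frac2{\rho(y)}-\frac1{16D}\Big).$$

The last term is nonpositive if $\rho(y)\ge32D$. Otherwise it is at most $\eta\gamma e^{1/5}/D\le1$.

Suppose instead that the step is skipped. With $\epsilon_t=d\eta_t/(300D^2)\le\frac16$, we have

$$(1-\epsilon_t)F(x_t)\le F(y)\big(1-\eta\kappa(y)\big).$$

**Conclusion.** Let $P_t$ be the product of $1-\epsilon_s$ over skipped steps $s\le t$. By (11), $\frac12\le P_t\le1$ for $t\le\tau$. The two one-step bounds and Lemma 3(a) give

$$\mathbb E[P_{t\wedge\tau}F(x_{t\wedge\tau})]\le F(0)+t\le3t .$$

On $\{\tau=t\}$, both $\sqrt{d\eta_t}$ and $\|x_t-y_t\|$ are at most $7D$. Hence $\|x_t\|>490D\Lambda_t-7D$, and $\rho(x_t)\ge480D\Lambda_t$. Thus $F(x_t)\ge(3t/\delta)^3$. Markov's inequality gives $\mathbb P(\tau=t)\le2\delta/(9t^2)$, and these probabilities sum to less than $\delta$. ∎

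### A.5 Proof of Theorem 8

Work on the events of Corollary 6(a) and Proposition 7. Fix $T$, and write $\Lambda=\bar\Lambda_T$ and $\omega=\omega_T$. We may assume that $\Lambda^3\omega\le c$ for a small universal constant $c$, since otherwise the claim is trivial. Then $T\ge\Lambda^5/c$ and $D^2\Gamma_T\le T^2$. For $t\le T$, we have $\bar r_t\le490D\Lambda$ and $\eta_t\le49D^2$, and so $\theta_t\le C\Lambda$.

**Local errors.** Fix $t\le T$ and let $R=\bar r_t$. By (10), $\eta_s\le R^2/d$ for $s\le t$. By (11), the skipped steps contribute at most $4R^2$ to $V_t$. Every other step satisfies

$$\eta_s^2\ell_s^2\le\eta_s\le R^2,\qquad\eta_s^2\le\min\Big\{\frac{R^2}{\Gamma_{s-1}},R^4\Big\}\le\frac{2R^2}{R^{-2}+\Gamma_{s-1}}.$$

Using $\min\{1,u\}\le\log_2(1+u)$, we obtain

$$\eta_s^2\ell_s^2\le2R^2\log_2\frac{R^{-2}+\Gamma_s}{R^{-2}+\Gamma_{s-1}}.$$

The sum telescopes, so $V_t\le4R^2+2R^2\log_2(1+R^2\Gamma_t)\le C\Lambda R^2$. Therefore

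$$\mathcal R_t\le C\Lambda\,\bar r_t^{\,2}/S_t\qquad(t\le T). \tag{15}$$

**Step sizes.** If $s\le T$ and $0<r\le\min\{\bar r_{s-1},D\}$, then (10) gives

$$\frac{r^2}{\eta_s}\le r\sqrt{\Gamma_T}+2r^2\bar\ell_T^{\,2}+d(70\Lambda)^2\le CT\omega . \tag{16}$$

**The numerator reaches the scale of the target.** Let $m=\lfloor T/2\rfloor$, and suppose that $\bar r_m<D/3$. The nondecreasing sequence $\bar r_0,\dots,\bar r_m$ then lies in $[r_\varepsilon,D]$. This range is covered by at most $2\Lambda$ intervals of the form $[2^jr_\varepsilon,2^{j+1}r_\varepsilon)$. So there are $s<t\le m$ with $t-s\ge T/(8\Lambda)$ and $\bar r_t\le2\bar r_s$.

Applying (16) with $r=\bar r_s$ to steps $s+1,\dots,t$ gives $S_t\ge\bar r_t^{\,2}/(C\Lambda\omega)$. By (15), $\mathcal R_t\le C\Lambda^2\omega\le\frac1{16}$, provided $c$ is small enough. Corollary 6(a) now gives $D\le3\bar r_t<D$, a contradiction.

**Conclusion.** Hence $\bar r_m\ge D/3$. Applying (16) with $r=D/3$ to steps $m+1,\dots,T$ gives $S_T\ge D^2/(C\omega)$. Together with (15) and $\bar r_T\le490D\Lambda$, this proves that $\mathcal R_T\le C\Lambda^3\omega$.

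Finally, on the event of Theorem 5, we have $|\hat\pi_T(h)-\pi(h)|\le7\min\{1,\mathcal R_T\}^{1/2}$. This gives the second assertion. ∎
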